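\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{Age of Information with Few Servers: A Dichotomy and Sharp Rates for Age-Dependent Server Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete-time generate-at-will status update system in which each packet is sent, without preemption, over one of many heterogeneous servers with independent service times, under a budget on transmission costs. Numerical evidence has suggested that two servers deliver most of the benefit of age-dependent server selection. We determine when a few servers are enough. For a positive nondecreasing penalty $f$ of the age of information (AoI), let $\Gamma_f(k)$ be the worst ratio, over all server pools and budgets, of the optimal steady-state AoI cost with the best $k$ servers to that with the whole pool, where policies may be randomized. We prove a dichotomy. If $f(2n)/f(n)$ is bounded, then $\Gamma_f(k)=1+O(1/k)$, and this order cannot be improved in general. Otherwise, $\Gamma_f(k)=\infty$ for every $k$. For the mean AoI and every positive moment of AoI, $\Gamma_f(k)=1+\Theta(1/k^2)$. Decay exponents between one and two are determined by the H\"older regularity of $f$. For age violation probabilities, $k\ge3$ servers match the whole pool once the deadline is relaxed by a fraction $1/(k-2)$, and this order is optimal for long deadlines. Finally, even for the mean AoI, no fixed number of servers is guaranteed to capture a fixed share of the gain over a single server.
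\end{abstract}

\section{Introduction}
A status update system keeps a remote monitor informed about a source by sending it time-stamped packets. The age of information (AoI) is the time since the newest delivered packet was generated \cite{kaul,survey}. Applications react to staleness in different ways, so performance is commonly measured by the time average of a penalty function of AoI \cite{suncyr}. In the generate-at-will (GAW) framework, the source decides when to sample, and it can be better to wait than to transmit at once \cite{sun}.

When several links, routes or transmission modes are available, the source must also choose a server for each packet. A slow and cheap server may be adequate when the age is small, while a fast and costly one is worthwhile when the age is large. Akar, Cosandal and Ulukus \cite{akar} posed this problem for an arbitrary age penalty and a transmission budget. They derived the exact AoI distribution of a multi-threshold policy and optimized the thresholds by exhaustive search, which is practical for a few servers. In one of their mean AoI experiments, two servers improved on the best single server by up to $18.6\%$, and three servers by up to $19.9\%$. They suggested that two servers account for most of the gain.

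This raises the question of how much is lost by keeping only $k$ servers out of a large pool. The answer decides how many servers should be provisioned, and whether a search over small subsets can replace optimization over the pool. An optimal policy may use a different server at every age. Moreover, removing a server changes the distribution of the ages at which all later decisions are made, as well as the rate at which the budget is spent.

In this paper, we bound this loss in the worst case over all pools and budgets. We work with the non-preemptive discrete-time system of \cite{akar}, and allow arbitrary service time distributions and randomized steady-state policies. Our contributions are as follows.
\begin{itemize}
\item We characterize the positive nondecreasing penalties for which a bounded number of servers suffices. If $f(2n)/f(n)$ is bounded, then $O(1/\eps)$ servers from any pool come within a factor $1+\eps$ of the optimum. For every other such penalty, including the exponentials, no fixed number of servers guarantees any finite factor.
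\item For the mean AoI and every positive moment of AoI, the worst-case number of servers needed is $\Theta(1/\sqrt{\eps})$. More generally, we show that the decay exponent of the loss, in the range from one to two, is one plus the H\"older exponent of the penalty.
\item For age violation probabilities, we determine the worst-case order of the additive loss, and of the deadline relaxation that removes the loss.
\item We show that the suggestion of \cite{akar} does not extend to all pools as a statement about the \emph{share} of the gain. For each $k$, there are pools in which the best $k$ servers capture an arbitrarily small share of the mean AoI reduction.
\end{itemize}
The constants in our upper bounds do not depend on the pool size, the service time distributions, the costs or the budget.

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:prel} gives the preliminaries. Section~\ref{sec:model} describes the system model. Section~\ref{sec:tool} introduces our tool for removing servers. The main results are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:concl}.

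\section{Related Work}
\label{sec:related}
Optimal waiting with one server is studied in \cite{sun,suncyr}, and joint sampling and preemption with a general age penalty in \cite{li}. Pan et al.\ \cite{pan} prove that threshold policies are age-optimal for choosing between a fast unreliable channel and a slow reliable one. Lee and Wang \cite{lee} obtain a water-filling structure for any number of channels, and Atasayar et al.\ \cite{atasayar} solve a joint sampling and routing problem as a semi-Markov decision process. These three works find the best policy for the mean AoI with a given set of servers. The work closest to ours is \cite{akar}, which allows general penalties and compares one, two and three servers numerically. The number of servers needed to meet an age violation target is examined in \cite{erlang} for a different system, in which packets arrive at random and the servers work in parallel. None of these works bounds the loss from using $k$ servers uniformly over all pools.

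Similar questions have been studied in economics. Losses of order $1/k^2$ from offering only $k$ options appear in priority service \cite{wilson} and nonlinear pricing \cite{bergemann}, and distribution-free bounds on the menu size of near-optimal auctions are given in \cite{babaioff}. Our second-order bounds draw on the same quantization principle as \cite{wilson,bergemann}. In those problems, the distribution of customer types is given. In ours, the age plays the role of the type, and its distribution is produced by the selected servers. We also use two standard devices: counting the nonzero entries of a basic solution, as for constrained Markov decision processes \cite{altman}, and the exchange property of optimal transport plans \cite{villani}.

\section{Preliminaries}
\label{sec:prel}
\subsection{Notation}
A \emph{penalty} is a nondecreasing function $f:\{1,2,\ldots\}\to[0,\infty)$. It is \emph{positive} if $f(1)>0$. We extend it to real $t\ge0$ by $f(t)=f(\max\{1,\lceil t\rceil\})$, and write
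\begin{align}
F(n)=\sum_{t=0}^{n-1}f(t),\qquad \varphi(t)=t f(t).
\end{align}
The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the constants $D$, $H$ and $\alpha$ defined next. Powers of two include $1$.

\subsection{Classes of Penalties}
A positive penalty is \emph{doubling} if, for some $D\ge2$,
\begin{align}
f(2n)\le Df(n),\qquad n\ge1.
\end{align}
For $0\le\alpha\le1$, it is \emph{$\alpha$-H\"older} if, for some $H$,
\begin{align}
f(n+d)\le\bigl(1+H(d/n)^{\alpha}\bigr)f(n),\qquad 1\le d\le n. \label{holder}
\end{align}
Thus, H\"older regularity refers to relative changes, and the case $\alpha=0$ is the doubling condition. A positive penalty is \emph{power-like} if its increments $g(n)=f(n+1)-f(n)$ satisfy, for some $H$,
\begin{align}
\frac{f(n)}{Hn}\le g(n)\le\frac{Hf(n)}{n},\qquad |g(n+1)-g(n)|\le\frac{Hg(n)}{n},\qquad n\ge1. \label{powerlike}
\end{align}
Examples are $n^{\nu}$ for any real $\nu>0$, and all nonconstant polynomials with nonnegative coefficients. Power-like penalties are $1$-H\"older, since they satisfy $f(n+d)\le e^{Hd/n}f(n)$.

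\section{System Model}
\label{sec:model}
Time is slotted. A \emph{pool} is a finite set of servers. Server $j$ has a cost $c_j\ge0$ per transmission, and a service time $S_j\in\{1,2,\ldots\}$ with an arbitrary distribution of finite mean. Given the selected server, each service time is independent of the past. At most one packet is in service, there is no preemption, and deliveries are acknowledged immediately. The age $\Delta$ grows by one in each slot, except at a delivery, when it becomes the service time of the delivered packet.

Consider the cycle between two deliveries. It starts at some age $Y$. The source waits until the age is $X\ge Y$, and then sends a fresh packet over a server $I$. This packet has service time $S$, so the ages in the cycle are $Y,\ldots,X+S-1$.

As in \cite{akar}, performance is measured in steady state. We therefore identify a \emph{policy} with a joint distribution of $(Y,X,I,S)$ such that
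\begin{enumerate}
\item $X\ge Y$ and $m=\E[X]<\infty$;
\item given $(Y,X)$ and $I=j$, the variable $S$ is distributed as $S_j$;
\item $Y$ and $S$ have the same distribution.
\end{enumerate}
Every causal rule in steady state with finite mean cycle length gives such a distribution, whether or not it uses memory or randomization. Conversely, such a distribution is realized by drawing $(X,I)$ from its conditional distribution given $Y$ after each delivery. If the resulting Markov chain has several recurrent classes, the policy represents time sharing among them.

The mean cycle length is $\E[X-Y+S]=m$. Let
\begin{align}
P_j(x)=\E[F(x+S_j)-F(x)]
\end{align}
be the mean penalty accumulated during a transmission that starts at age $x$ on server $j$. It is nondecreasing in $x$. The AoI cost $C_A=\E[f(\Delta)]$ and the transmission cost $C_T$ are
\begin{align}
C_A=\frac{\E[F(X+S)-F(Y)]}{m}=\frac{\E[F(X)-F(Y)]+\E[P_I(X)]}{m},\qquad C_T=\frac{\E[c_I]}{m}. \label{costs}
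\end{align}

Given a budget $b>0$, a policy is \emph{feasible} if $C_T\le b$. Let $A_*$ be the infimum of $C_A$ over feasible policies. Let $A_k$ be the infimum over feasible policies in which $I$ takes at most $k$ values. For a positive penalty, we study
\begin{align}
\Gamma_f(k)=\sup\frac{A_k}{A_*},
\end{align}
where the supremum is over all pools and budgets with $A_*<\infty$.

\section{Server Reduction by Labeling}
\label{sec:tool}
The waiting cost in \eqref{costs} depends on the previous server and the waiting rule. Only the term $P_I(X)$ links one server to the next. Our method groups ages and servers under a few labels, so that within each label this term is bounded by a function of the age plus a function of the server.

A \emph{labeling} of a policy consists of a random triple $(X',I',B)$ and nonnegative functions $u$ and $v$. Here $X'$ is distributed as $X$, $I'$ is distributed as $I$, the label $B$ takes finitely many values, and
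\begin{align}
P_j(x)\le u(x,\beta)+v(j,\beta)\quad\text{whenever }\Pr(X'=x,B=\beta)>0\text{ and }\Pr(I'=j,B=\beta)>0. \label{cross}
\end{align}
The joint distribution of $(X',I')$ may differ from that of $(X,I)$. Note that \eqref{cross} covers every age and server that share a label, even if they never occur together. The \emph{excess} of the labeling is
\begin{align}
e=\E[u(X',B)+v(I',B)]-\E[P_I(X)].
\end{align}
We omit the argument $\beta$ when the label is clear.

\begin{lemma}
\label{lem:reduce}
Suppose that a feasible policy with finite AoI cost $C_A$ has a labeling with $N$ labels and finite excess $e$. Then some feasible policy uses at most $N+1$ servers and has AoI cost at most $C_A+e/m$.
\end{lemma}

The proof is given in Appendix~\ref{app:reduce}. It restores stationarity and meets the budget exactly, so no mixing assumption is needed.

\section{Main Results}
\label{sec:main}
\subsection{Positive Penalties}
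\begin{theorem}
\label{thm:main}
Let $f$ be a positive nondecreasing penalty.
\begin{enumerate}
\item[(a)] If $f$ is not doubling, then $\Gamma_f(k)=\infty$ for every $k\ge1$.
\item[(b)] If $f$ is doubling, then $\Gamma_f(k)\le1+C/k$ for every $k\ge1$, where $C$ depends only on $D$. For $f(n)=2^{\lfloor\log_2n\rfloor}$, we have $\Gamma_f(k)=1+\Theta(1/k)$.
\item[(c)] Let $0<\alpha\le1$. If $f$ is $\alpha$-H\"older, then
\begin{align}
\Gamma_f(k)-1\lesssim\left(\frac{\log(2k)}{k}\right)^{1+\alpha}.
\end{align}
Conversely, if $\Gamma_f(k)-1=O(k^{-1-\alpha})$, then $f$ is $\alpha$-H\"older.
\item[(d)] If $f$ is power-like, then $\Gamma_f(k)=1+\Theta(1/k^2)$.
\end{enumerate}
\end{theorem}

For doubling $f$, let $\alpha_f$ be the supremum of the $\alpha\in[0,1]$ for which \eqref{holder} holds. By (b) and (c), the supremum of the $\gamma\in[1,2]$ with $\Gamma_f(k)-1=O(k^{-\gamma})$ is exactly $1+\alpha_f$.

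The upper bounds are proved in Appendix~\ref{app:upper}. All lower bounds come from one construction, which turns any local increase of $f$ into a pool that needs many servers.

\begin{theorem}
\label{thm:lower}
Let $f$ be any penalty. Let $k,n,d$ be positive integers with $n\ge10^5kd$ and $f(n+d)>f(n)$. There are a pool with bounded service times and a budget such that a feasible policy keeps the age below $n$ at all times, so that $A_*\le f(n)$, while
\begin{align}
A_k\ge A_*+\frac{f(n+d)-f(n)}{10^5k}.
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. The service times in this pool are shifts of one another, and faster servers cost more. Being bounded, they are of discrete phase type. The policy that keeps the age below $n$ is a multi-threshold policy of the form used in \cite{akar}.

For positive $f$, Theorem~\ref{thm:lower} gives
\begin{align}
\frac{f(n+d)}{f(n)}-1\le10^5k\,\bigl(\Gamma_f(k)-1\bigr),\qquad n\ge10^5kd. \label{inverse}
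\end{align}
The lower bounds and the converse in Theorem~\ref{thm:main} follow from this inequality.
\begin{itemize}
\item For (a), suppose that $\Gamma_f(k)<\infty$. For $n\ge10^5k$, the step from $n$ to $n+\lfloor n/(10^5k)\rfloor$ multiplies $f$ by a bounded factor. At most $2\cdot10^5k$ such steps reach or pass $2n$. Only finitely many $n$ are smaller than $10^5k$, so $f$ is doubling.
\item For the example in (b), take $d=1$ and let $n+1$ be a large power of two. The left side of \eqref{inverse} is then one.
\item For the converse in (c), $f$ is doubling by (a), which gives \eqref{holder} for $d>n/10^5$. For smaller $d$, use \eqref{inverse} with $k=\lfloor n/(10^5d)\rfloor$, noting that every $\Gamma_f(k)$ is finite by (b).
\item For (d), take $d=1$ and $n=10^5k$, and use the first inequality in \eqref{powerlike}.
\end{itemize}

\subsection{Age Violation Probabilities}
For an integer deadline $\tau\ge1$, let $A_k(\tau)$ and $A_*(\tau)$ be the optimal values of $\Pr(\Delta>\tau)$ with at most $k$ servers and with the whole pool. Since this probability can vanish, we measure the loss additively or through the deadline.

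\begin{theorem}
\label{thm:deadline}
There is an absolute constant $C$ such that, for every pool, budget and deadline,
\begin{align}
A_k(\tau)&\le A_*(\tau)+C/k, && k\ge1, \label{additive}\\
A_k\bigl(\tau+\lfloor\tau/(k-2)\rfloor\bigr)&\le A_*(\tau), && k\ge3. \label{relax}
\end{align}
Conversely, if $\tau\ge10^5k$, there are a pool and a budget with $A_*(\tau)=0$ for which every feasible policy with at most $k$ servers has
\begin{align}
\Pr\left(\Delta\ge\tau+\left\lfloor\frac{\tau}{10^5k}\right\rfloor\right)\ge\frac{1}{10^5k}. \label{deadlinelower}
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:deadline}.

\subsection{The Share of the Gain}
For the mean AoI, Theorem~\ref{thm:main} makes $A_k-A_*$ small compared with $A_*$. It need not be small compared with the total gain $A_1-A_*$.

\begin{theorem}
\label{thm:share}
Let $f(n)=n$. For every $k\ge1$ and $\eta>0$, there are a pool with bounded service times and a budget such that $A_1>A_*$ and $A_1-A_k\le\eta\,(A_1-A_*)$.
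\end{theorem}

The proof is given in Appendix~\ref{app:share}. For large $k$, this can happen only when the total gain is small. Indeed, if $A_1-A_*=\gamma A_1$ with $\gamma>0$ and $0<\eta<1$, then Theorem~\ref{thm:main}(d) shows that $O(1/\sqrt{\eta\gamma})$ servers capture a share $1-\eta$ of the gain.

\section{Examples}
\label{sec:examples}
Table~\ref{tab:examples} applies the results to several AoI costs. The linear and staircase penalties differ by less than a factor of two at every age, yet the numbers of servers they need differ quadratically. Thus, the growth of a penalty does not determine the rate.

\begin{table}[ht]
\centering
\caption{Worst-case number of servers needed as $\eps\to0$ (the last two rows are also worst-case over $\tau$)}
\label{tab:examples}
\begin{tabular}{|l|l|l|}
\hline
AoI cost & Guarantee & Servers needed\\
\hline\hline
$\E[\Delta]$, or $\E[\Delta^{\nu}]$ with $\nu>0$ & factor $1+\eps$ & $\Theta(\eps^{-1/2})$\\
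\hline
$\E[2^{\lfloor\log_2\Delta\rfloor}]$ & factor $1+\eps$ & $\Theta(\eps^{-1})$\\
\hline
$\E[e^{\nu\Delta}]$ with $\nu>0$ & any fixed factor & unbounded\\
\hline
$\Pr(\Delta>\tau)$ & additive loss $\eps$ & $\Theta(\eps^{-1})$\\
\hline
$\Pr(\Delta>\tau)$ & no loss at deadline $(1+\eps)\tau$ & $\Theta(\eps^{-1})$\\
\hline
\end{tabular}
\end{table}

The guarantee \eqref{relax} is explicit. In any pool, the optimal violation probability with the best $12$ servers and a deadline of $110$ slots is at most the optimum with the whole pool and a deadline of $100$ slots, under the same budget. We have not optimized the other constants, and they are not meant as numerical estimates for two or three servers.

\section{Conclusions}
\label{sec:concl}
For positive nondecreasing penalties, a bounded number of servers is near-optimal for all pools and budgets exactly when the penalty is doubling. The worst-case loss with $k$ servers is then $O(1/k)$, and it is $\Theta(1/k^2)$ for the moments of AoI. This gives a precise sense in which the diminishing returns observed in \cite{akar} hold in general.

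Three questions remain open. We have not determined whether the logarithm in Theorem~\ref{thm:main}(c) is needed for some penalties. Our lower bounds use transmission costs, so the dichotomy may differ for cost-free servers. Finally, the policies in our upper bounds may randomize both waiting and selection, and we have not bounded the further loss from using only deterministic policies with one age interval per server.

\appendices
\section{Proof of Lemma~\ref{lem:reduce}}
\label{app:reduce}
Discard the servers that the given policy never uses. After a delivery at age $y$, the new policy draws $X$ from the original conditional distribution given $Y=y$. It then draws a label from the conditional distribution of $B$ given $X'=X$. It remains to choose the server as a random function of the label.

Suppose that these two draws follow a delivery by server $j$, so that $Y$ is distributed as $S_j$. Let $m_j$ be the mean of $X$, let $\pi_j(\beta)$ be the probability of label $\beta$, and let $w_j$ be the mean of $F(X)-F(Y)+u(X,B)$. These numbers are finite.

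Introduce a variable $q(j,\beta)\ge0$ for each pair with $\Pr(I'=j,B=\beta)>0$, and put $q(j)=\sum_\beta q(j,\beta)$. Consider the linear program
\begin{align}
\text{minimize}\quad&\sum_jq(j)w_j+\sum_{j,\beta}q(j,\beta)v(j,\beta)\nonumber\\
\text{subject to}\quad&\sum_jq(j,\beta)=\sum_jq(j)\pi_j(\beta)\quad\text{for each }\beta, \label{balance}\\
&\sum_jq(j)m_j=1,\qquad\sum_jq(j)c_j\le b.\nonumber
\end{align}
The original $Y$ is a mixture of the $S_j$ with weights $\Pr(I=j)$. Hence $q(j,\beta)=\Pr(I'=j,B=\beta)/m$ is feasible, with objective value $C_A+e/m$. The feasible set is bounded because $m_j\ge1$. The $N$ equations \eqref{balance} sum to an identity, so at most $N-1$ of them are independent. An optimal basic solution $q$ therefore has at most $N+1$ nonzero entries.

Given label $\beta$, select server $j$ with probability proportional to $q(j,\beta)$. If the previous server has distribution proportional to $q(j)$, then so does the next, by \eqref{balance}. This defines a policy with at most $N+1$ servers and mean cycle length $1/\sum_jq(j)$. Its transmission cost is $\sum_jq(j)c_j\le b$. By \eqref{costs} and \eqref{cross}, its AoI cost is at most the objective value. \hfill$\square$

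\section{Proof of the Upper Bounds in Theorem~\ref{thm:main}}
\label{app:upper}
Let $f$ be doubling, and fix a feasible policy with $C_A<\infty$. Put
\begin{align*}
p=\log_2D,\qquad\Phi=\E[\varphi(X)],\qquad\varphi_j=\E[\varphi(S_j)].
\end{align*}
We use throughout that $f(\lambda t)\le D\lambda^pf(t)$ for $\lambda\ge1$, and that $f(s+t)\le D(f(s)+f(t))$.

\subsection{Basic Estimates and Small $k$}
The function $F$ is superadditive, so $F(X+S)-F(Y)\ge F(S)$. Thus $\E[F(Y)]=\E[F(S)]$ is finite, and
\begin{align*}
mC_A=\E[F(X+S)-F(S)]\ge\E[F(X)].
\end{align*}
The upper half of the terms in $F(n)$ shows that $\varphi(n)\lesssim F(n)\le\varphi(n)$. We obtain
\begin{align}
\Phi\lesssim mC_A,\qquad\E[\varphi_I]\le\Phi,\qquad m\E[f(S)]\le m\E[f(X)]\le\Phi,\qquad\varphi(m)\lesssim\Phi. \label{basic}
\end{align}
Here we used that $S$ is stochastically smaller than $X$, that $X$ and $f(X)$ have nonnegative covariance, and that $\Phi\ge f(m/2)\,\E[X;X\ge m/2]\ge\varphi(m/2)$. The definition of $P_j$ also gives, for integers $x,h\ge0$,
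\begin{align}
P_j(x)\lesssim\E[S_j]f(x)+\varphi_j,\qquad P_j(x+h)-P_j(x)\le h\,\E[f(x+h+S_j)]. \label{Pbounds}
\end{align}

Since $\E[c_I/(bm)+\varphi_I/\Phi]\le2$, some server $j$ has $c_j\le2bm$ and $\varphi_j\le2\Phi$. Use only this server, and wait until the age is at least $\lceil2m\rceil$. This policy is feasible. Its mean cycle length is at least $2m$, and its mean penalty per cycle is $\lesssim\varphi(m)+\varphi_j\lesssim\Phi$. Hence $\Gamma_f(1)\lesssim1$, and it suffices to treat large $k$.

By Lemma~\ref{lem:reduce} and \eqref{basic}, a labeling with at most $k-1$ labels and excess $O(\delta\Phi)$ gives $A_k\le(1+O(\delta))C_A$. We now construct such labelings.

\subsection{One Label for Very Large Ages}
Fix $0<\eps\le1/4$ and set $\Lambda=m\eps^{-p-1}$, so that $\Pr(X>\Lambda)\le\eps^{p+1}$. Let $(X^\circ,I^\circ)$ be an independent copy of $(X,I)$. Set $I'=I^\circ$ if $\max\{X,X^\circ\}>\Lambda$, and $I'=I$ otherwise. By symmetry, $I'$ is distributed as $I$. On the event $X\le\Lambda<X^\circ$, we have $P_{I^\circ}(X)\le P_{I^\circ}(X^\circ)$. Therefore,
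\begin{align}
\E[P_{I'}(X);X\le\Lambda]\le\E[P_I(X);X\le\Lambda]+\E[P_{I^\circ}(X^\circ);X^\circ>\Lambda]=\E[P_I(X)]. \label{tail}
\end{align}
Considering $s\le\eps x$ and $s>\eps x$ separately gives
\begin{align*}
F(x+s)-F(x)\le sf(x+s)\le D\eps\varphi(x)+D^2\eps^{-p}\varphi(s).
\end{align*}
Give the event $X>\Lambda$ one label, with $u(x)=D\eps\varphi(x)$ and $v(j)=D^2\eps^{-p}\varphi_j$. On this event $I'=I^\circ$, which is independent of $X$. This label thus contributes at most $(D+D^2)\eps\Phi$ to $\E[u+v]$.

From now on, write $I$ for $I'$, and let $S$ be a service time of this server. The estimates \eqref{basic} involve only marginal distributions and remain valid. By \eqref{tail}, it remains to label the event $X\le\Lambda$ and to compare its contribution with $\E[P_I(X);X\le\Lambda]$.

\subsection{Proof of Part (b)}
In this subsection, all random variables are restricted to the event $X\le\Lambda$. For $i\ge1$, let $a_i=\lfloor\min\{2^im,\Lambda\}\rfloor$ and $\pi_i=\Pr(a_i<X\le a_{i+1})$. Only $O(\log(1/\eps))$ of these intervals are nonempty, and $\sum_i2^i\pi_i\le1$. Put
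\begin{align*}
N_i=\lceil2^{-i}/\eps\rceil,\qquad\eta_i=\pi_i/N_i\le\eps2^i\pi_i.
\end{align*}
In each interval with $\pi_i>0$, mark the conditional quantiles of $X$ of orders $1/N_i,2/N_i,\ldots,1$. Let $X^\sharp$ be the least marked point that is at least $X$ when $X>a_1$, and let $X^\sharp=X$ otherwise. For an integer $y$, the probability $\Pr(X\le y<X^\sharp)$ is at most $\eta_i$ if $a_i<y<a_{i+1}$. It is zero if $y$ lies in no such open interval.

Define another age $Z\ge X$ as follows. The event $X\le a_1$ has probability at least $1/2$. On this event, using independent randomness, set $Z=a_{i+1}$ with conditional probability $\eta_i/\Pr(X\le a_1)$ for each $i$. These probabilities sum to at most $2\eps$. In all other cases, set $Z=X$.

For $a_i<y<a_{i+1}$, we have $\Pr(Z>y)\ge\Pr(X>y)+\eta_i$. Hence $Z$ is stochastically larger than $X^\sharp$. Keeping the joint distribution of $(Z,I)$, we can therefore construct $X'$, distributed as $X$, such that $(X')^\sharp\le Z$.

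Let $h=\lfloor\eps m\rfloor$. If $X'\le a_1$, let $B$ be $X'$ rounded up to a multiple of $h+1$. Otherwise, let $B=(X')^\sharp$. There are $O(1/\eps)$ labels, and $X'\le B\le Z+h$. The functions $u=0$ and $v(j,\beta)=P_j(\beta)$ satisfy \eqref{cross}. By \eqref{basic} and \eqref{Pbounds},
\begin{align*}
\E[P_I(B)]-\E[P_I(X)]&\le h\,\E[f(X+h+S)]+2\sum_i\eta_i\,\E[P_I(a_{i+1}+h)]\\
&\lesssim\eps\Phi+\eps\sum_i2^i\pi_i\bigl(mf(2^im)+\Phi\bigr)\lesssim\eps\Phi.
\end{align*}
The last step uses $\sum_i\pi_i\varphi(2^im)\le\Phi$. Taking $\eps$ of order $1/k$ proves the upper bound in (b).

\subsection{A Second-Order Labeling}
Rearrange the joint distribution of $(X,I)$ on the event $X\le\Lambda$ to minimize $\E[P_I(X);X\le\Lambda]$, keeping both marginals on that event. This is a finite transportation problem. Call $(x,j)$ \emph{active} if $x\le\Lambda$ and the pair has positive probability in the minimizer. Exchanging a small mass between two active pairs cannot reduce the cost, so
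\begin{align}
P_j(x)+P_{j'}(x')\le P_j(x')+P_{j'}(x)\quad\text{for active }(x,j),(x',j'). \label{swap}
\end{align}
Define the slopes
\begin{align*}
\kappa_j(t)=P_j(t+1)-P_j(t)=\E[f(t+S_j)]-f(t)\ge0.
\end{align*}
We will assign labels to active pairs. The \emph{error} of a pair $(x,j)$ with label $\beta$ is $u(x,\beta)+v(j,\beta)-P_j(x)$.

The next lemma rounds both the age and the slope. This could require about $N^2$ labels, but \eqref{swap} ensures that only $O(N)$ of them occur.

\begin{lemma}
\label{lem:block}
Let $T$ and $N$ be powers of two, let $\theta>0$, and let $\mathcal C$ be a set of active pairs with ages in $[T,2T)$. Suppose that every server $j$ appearing in $\mathcal C$ satisfies, for all integers $t,t'\in[T,2T)$,
\begin{align*}
\kappa_j(t)\le N\theta,\qquad\text{and}\qquad|\kappa_j(t)-\kappa_j(t')|\le\theta\ \text{ if }|t-t'|\le T/N.
\end{align*}
Then $\mathcal C$ can be given at most $6N$ labels so that \eqref{cross} holds and every error is at most $3\theta T/N$.
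\end{lemma}

\begin{proof}
If $N\ge T$, give each age $x$ its own label, with $u=0$ and $v(j)=P_j(x)$. Otherwise, put $\ell=T/N$ and give $(x,j)$ the label $(a,r)$, where
\begin{align*}
a=\lfloor(x-T)/\ell\rfloor\in\{0,\ldots,N-1\},\qquad r=\lfloor\kappa_j(x)/\theta\rfloor\in\{0,\ldots,N\}.
\end{align*}
Suppose that $(x,j)$ and $(x',j')$ have labels $(a,r)$ and $(a',r')$ with $a<a'$. By \eqref{swap}, some integer $t\in[x,x')$ has $\kappa_{j'}(t)\le\kappa_j(t)$. Both $x$ and $x'$ are within $2(a'-a)\ell$ of $t$. Hence $\kappa_{j'}(x')\le\kappa_j(x)+4(a'-a)\theta$, and $r'\le r+4(a'-a)$. It follows that $5a-r$ takes different values on different labels that occur. These values lie in $[-N,5N-5]$, so at most $6N$ labels occur.

For label $(a,r)$, put $t_a=T+a\ell$. Every server with this label satisfies $(r-1)\theta\le\kappa_j(t)\le(r+2)\theta$ on $[t_a,t_a+\ell)$. The functions $u(x)=(r+2)\theta(x-t_a)$ and $v(j)=P_j(t_a)$ therefore satisfy \eqref{cross}, with error at most $3\theta\ell$.
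\end{proof}

\subsection{Proof of Part (c)}
Let $R\ge2$ be a power of two, and take $\eps=R^{-2}$. Let $M_0$ be the least power of two with $\varphi(M_0)\ge\Phi$. Let $z_j\ge M_0$ be the least power of two with $\varphi(z_j)\ge\max\{\Phi,\varphi_j\}$. The inequalities $s\le z+\varphi(s)/f(z)$ and $f(s)\le f(z)+\varphi(s)/z$, and the minimality of $z_j$, give
\begin{align}
m\le2M_0,\qquad\E[S_j]\le2z_j,\qquad\E[f(S_j)]\le2f(z_j),\qquad\varphi(z_j)\lesssim\Phi+\varphi_j. \label{sizes}
\end{align}
For an active pair $(x,j)$, let $T$ be the power of two with $T\le x<2T$, and let $M=\max\{T,z_j\}$. Then
\begin{align}
\E[\varphi(M);X\le\Lambda]\lesssim\Phi,\qquad\E[f(t+S_j)]\lesssim f(M)\quad\text{for }t\le2M. \label{Mbounds}
\end{align}
We label the active pairs in three groups.
\begin{enumerate}
\item Pairs with $z_j>\Lambda/\eps$ receive one label, with $u=0$ and $v(j)=P_j(\lfloor\Lambda\rfloor)$. By \eqref{Pbounds} and \eqref{Mbounds}, their error is $\lesssim\Lambda f(M)\le\eps\varphi(M)$. All remaining pairs have $m/2\le M\le\Lambda/\eps$, so they involve $O(\log R)$ values of $M$.
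\item For each such $M$, the remaining pairs with $T<\eps M$ receive one label, with $u=0$ and $v(j)=P_j(\eps M)$. This is valid because $x<2T\le\eps M$. The error is again $\lesssim\eps\varphi(M)$.
\item For each such $M$ and each integer $0\le i\le2\log_2R$, apply Lemma~\ref{lem:block} to the remaining pairs with $T=2^{-i}M$, using $N=R\,2^{-\lfloor i/2\rfloor}$. By \eqref{holder} and \eqref{Mbounds}, its hypotheses hold with $\theta=CN^{-\alpha}f(M)$. Since $\alpha\le1$, the error is
\begin{align*}
\lesssim N^{-1-\alpha}2^{-i}\varphi(M)\le R^{-1-\alpha}\varphi(M).
\end{align*}
\end{enumerate}
The third group uses $O(R)$ labels for each $M$. In total, there are $O(R\log R)$ labels, and the excess is $O(R^{-1-\alpha}\Phi)$ by \eqref{Mbounds}. Taking $R$ of order $k/\log k$ proves the upper bound in (c).

\subsection{Proof of Part (d)}
Let $f$ be power-like. For pairs with $T<8M_0$, use the preceding construction with $\alpha=1$. For a given $i$ in the third group, we now have $M_0\le M\le2^{i+2}M_0$. This group therefore uses at most $6R\sum_{i\ge0}(i+3)2^{-\lfloor i/2\rfloor}=O(R)$ labels. The first two groups use $O(\log R)$ labels.

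It remains to treat $T\ge8M_0$. By Markov's inequality, $\varphi(X)+\varphi_I\le4\Phi$ with probability at least $1/2$. Since $\Pr(X>\Lambda)<1/2$, some active pair $(x_0,j_0)$ satisfies this inequality. As $\varphi(4M_0)\ge4\Phi$, it has $x_0\le4M_0$ and $z_{j_0}\le4M_0$.

Let $(x,j)$ be active with $T=2^lM_0$ and $l\ge3$. Then $x_0\le T/2$, and \eqref{swap}, \eqref{Pbounds} and \eqref{sizes} give
\begin{align}
\sum_{t=T/2}^{T-1}\kappa_j(t)\le P_j(x)-P_j(x_0)\le P_{j_0}(x)\lesssim M_0f(T). \label{flat}
\end{align}
For $t\ge1$, we have $\kappa_j(t)=\sum_{s\ge0}\Pr(S_j>s)\,g(t+s)$. By \eqref{powerlike}, the values of $\kappa_j$ on $[T/2,2T]$ are within a constant factor of one another, and $|\kappa_j(t+1)-\kappa_j(t)|\le H\kappa_j(t)/t$. Together with \eqref{flat}, this yields
\begin{align*}
\kappa_j(t)\lesssim\frac{M_0f(T)}{T},\qquad|\kappa_j(t+1)-\kappa_j(t)|\lesssim\frac{M_0f(T)}{T^2},\qquad T\le t<2T.
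\end{align*}
Apply Lemma~\ref{lem:block} to all active pairs with this $T$, using $N=\max\{1,R\,2^{-\lfloor l/2\rfloor}\}$ and $\theta=CM_0f(T)/(TN)$. The error is $\lesssim2^{-l}N^{-2}\varphi(T)\le R^{-2}\varphi(T)$. Since $T\le\Lambda$, there are $O(\log R)$ values of $l$, and they use $O(R)$ labels altogether.

We have a labeling with $O(R)$ labels and excess $O(R^{-2}\Phi)$. Taking $R$ of order $k$ proves the upper bound in (d). \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We choose the costs so that each age has an ideal server, and any other server incurs a loss that grows with its distance from the ideal one.

\subsection{The Pool}
Let $w=\lceil(n-1)/3\rceil$, $J=n-1-2w$ and $z=n-w=w+J+1$. Then $n/4\le J\le w$. Let $V=0$ with probability $1/2$, and otherwise let $V$ be uniform on $\{1,\ldots,J\}$. The service times are
\begin{align*}
S_j=j+w-V,\qquad j=1,\ldots,J.
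\end{align*}
Put $\gamma=(f(n+d)-f(n))/12$ and $\bar F(t)=\E[F(t+w-V)]$. The increments $h(t)=\bar F(t+1)-\bar F(t)=\E[f(t+w-V)]$ are nondecreasing, and $h(z+d)\ge h(z)+6\gamma$. Define
\begin{align*}
\lambda=h(z)+3\gamma,\qquad\rho(t)=\bar F(t)-\bar F(z)-\lambda(t-z).
\end{align*}
The increment $\rho(t+1)-\rho(t)$ is at most $-3\gamma$ for $t<z$. It is at least $-3\gamma$ for $t\ge z$, and at least $3\gamma$ for $t\ge z+d$. Since $\rho(z)=0$,
\begin{align}
\rho(t)\ge3\gamma(z-t)\ \text{ for }t\le z,\qquad\rho(t)\ge3\gamma(|t-z|-2d)\ \text{ for all }t\ge0. \label{rho}
\end{align}
Set
\begin{align*}
c_j=\rho(j)-\gamma\,\E[\max\{S_j,w+1\}].
\end{align*}
These costs decrease in $j$, and $c_j\ge3\gamma(w+1)-\gamma(w+J)>0$.

Write $Y^+=\max\{Y,w+1\}$. Since $Y$ and $S$ have the same distribution, every policy satisfies
\begin{align*}
mC_A&=\E[\bar F(X+I)-\bar F(I)]=\lambda m+\E[\rho(X+I)-\rho(I)],\\
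mC_T&=\E[\rho(I)]-\gamma\,\E[Y^+].
\end{align*}
Consequently,
\begin{align}
C_A+C_T=\lambda-\gamma+\frac{\E[\rho(X+I)+\gamma(X-Y^+)]}{m}. \label{identity}
\end{align}

Consider the rule $X=Y^+$, $I=z-Y^+$. It is well defined because $w+1\le Y^+\le w+J$. Its finite Markov chain has a stationary distribution, which gives a policy. Let $b>0$ be the transmission cost of this policy, and let $A^0$ be its AoI cost. We have $X+S\le z+w=n$, so the age stays below $n$, and $A_*\le A^0\le f(n)$. By \eqref{identity}, $A^0+b=\lambda-\gamma$.

\subsection{Policies with $k$ Servers}
Fix a feasible policy with at most $k$ servers, and define
\begin{align*}
G=|X+I-z|+|X-Y^+|.
\end{align*}
If $X<Y^+$, then $Y^+=w+1$ and $z-X-I\ge Y^+-X$. Thus, in all cases, \eqref{rho} gives $\rho(X+I)+\gamma(X-Y^+)\ge\gamma(G-6d)$. Since $C_T\le b$ and $X\le z+G$,
\begin{align}
C_A-A^0\ge\frac{\gamma(\E[G]-6d)}{m},\qquad m\le n+\E[G]. \label{gap}
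\end{align}

We may write $Y=I^-+w-V$, where the previous server $I^-$ is distributed as $I$ and is independent of $V$. The triangle inequality gives $G\ge|I-I^*|$, where
\begin{align*}
I^*=z-Y^+=\min\{J,\ J+1-I^-+V\}
\end{align*}
is the ideal server. There are two cases.
\begin{itemize}
\item Suppose that $\Pr(I>J/3)\ge1/4$. Given $I^-=j>J/3$, the outcomes $V=0,\ldots,j-1$ yield $j$ different values of $I^*$, each with probability at least $1/(2J)$. Put $a=J/(18k)\ge1$. At most $3ak=J/6$ integers are at distance less than $a$ from a server in use. Hence $G\ge a$ with conditional probability at least $1/12$, and $\E[G]\ge J/(864k)$.
\item Suppose that $\Pr(I>J/3)<1/4$. With probability at least $1/2$, both $I^-$ and $I$ are at most $J/3$. On this event $I^*\ge2J/3$, so $\E[G]\ge J/6$.
\end{itemize}
In both cases, $\E[G]\ge n/(4000k)\ge12d$. Now \eqref{gap} gives
\begin{align*}
C_A-A^0\ge\frac{\gamma}{2}\,\frac{\E[G]}{n+\E[G]}\ge\frac{f(n+d)-f(n)}{24(4000k+1)}\ge\frac{f(n+d)-f(n)}{10^5k}.
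\end{align*}
Since $A^0\ge A_*$, the theorem follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:deadline}}
\label{app:deadline}
The penalty $f(t)=1+\mathbf 1\{t>\tau\}$ is doubling with $D=2$ for every $\tau$, and its AoI cost is at most two. Theorem~\ref{thm:main}(b) therefore gives \eqref{additive}.

For \eqref{relax}, fix a feasible policy and let $\ell=\lfloor\tau/(k-2)\rfloor$. For deadline $\tau$, the mean penalty during a transmission is
\begin{align*}
P_j^{\tau}(x)=\sum_{s\ge0}\Pr(S_j>s)\,\mathbf 1\{x+s>\tau\}.
\end{align*}
We label the policy for the relaxed deadline $\tau+\ell$, with $(X',I')=(X,I)$ and $u=0$. Split $\{1,\ldots,\tau\}$ into at most $k-2$ intervals of at most $\ell+1$ integers each. An interval with right end $t$ receives one label, with $v(j)=P_j^{\tau+\ell}(t)$. The ages above $\tau$ receive one more label, with $v(j)=\E[S_j]$. For every server $j$ and every age $x$ under a given label,
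\begin{align*}
P_j^{\tau+\ell}(x)\le v(j)\le P_j^{\tau}(x).
\end{align*}
The first inequality is \eqref{cross}. The second bounds $\E[v]$ by the original mean penalty during transmission. The waiting term in \eqref{costs} cannot increase when the deadline is relaxed. Lemma~\ref{lem:reduce} thus gives a feasible policy with at most $k$ servers whose violation probability at $\tau+\ell$ is at most that of the original policy at $\tau$. This proves \eqref{relax}.

Finally, \eqref{deadlinelower} is Theorem~\ref{thm:lower} with $n=\tau$, $d=\lfloor\tau/(10^5k)\rfloor$ and $f(t)=\mathbf 1\{t\ge\tau+d\}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:share}}
\label{app:share}
We use one main server with $J$ kinds of rare long delays, and one specialized server for each kind. Fix $J>k$, a large integer $R$ and a small $\eps>0$. Constants in $O(\cdot)$ may depend on $J$ and $R$. The notation $o(1)$ refers to the limit $\eps\to0$ followed by $R\to\infty$.

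Let $e_0=0$, and let $e_i=R^i$ for $1\le i\le J$. Put $w=4e_J$, $z=6e_J$ and $y_i=w+2e_i$. Server $j\in\{0,\ldots,J\}$ has mean service time $\mu_j=2e_J-e_j$, and servers $1,\ldots,J$ are deterministic. Server $0$ takes the value $y_i$ with probability $\eps/e_i^2$ for $1\le i\le J$. Its remaining mass is placed on $\{1,w\}$ so that its mean is $\mu_0$, which is possible for small $\eps$.

With $q(t)=t(t-1)/2$, which is nonnegative on the integers, define
\begin{align*}
Q_j(x)&=q(x-w-e_j)+e_j^2/2,\qquad W(y)=\min_{j}\,\min_{x\ge y}Q_j(x),\\
c_j&=q(-w-e_j)+e_j^2/2-\E[W(S_j)],\qquad b=c_0/(w+1/2),
\end{align*}
where $x$ ranges over the integers. The costs are positive for small $\eps$. For $f(n)=n$, we have $mC_A=\E[q(X)+X\mu_I]$. Using $q(X+a)-q(a)=q(X)+aX$ with $a=\mu_I-z=-w-e_I$, we obtain
\begin{align}
C_A+C_T=z+\frac{\E[\sigma]}{m},\qquad\sigma=Q_I(X)-W(Y)\ge0. \label{shareid}
\end{align}

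Note that $W(y)=0$ for $y\le w$. The minimum of $Q_j(x)$ over $x\ge y_i$ is $(1+o(1))e_i^2$ for $j=i$, and $(2+o(1))e_i^2$ for $j<i$. In both cases it is attained at $x=y_i$. For $j>i$, it is at least $R^2e_i^2/2$. Hence $W(y_i)=Q_i(y_i)$ for large $R$, and
\begin{align}
\sigma\ge(1-o(1))e_i^2\qquad\text{if }Y=y_i\text{ and }I\ne i. \label{miss}
\end{align}

Consider two policies. When $Y\le w$, both use server $0$ and choose $X\in\{w,w+1\}$ by a biased coin. When $Y=y_i$, both transmit at once, the first on server $i$ and the second on server $0$. If the coin selects $w+1$ with probability $r$, each policy has $C_T=c_0/(w+r)+O(\eps)$, and $C_T$ is continuous in $r$. For small $\eps$, each can therefore be tuned to have $C_T=b$. The first policy has $\sigma=0$, so $A_*=z-b$ by \eqref{shareid}. The second uses one server and has $m\ge w$, so
\begin{align}
A_1-A_*\le(1+o(1))\,J\eps/w. \label{shareupper}
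\end{align}

Now take a feasible policy with at most $k$ servers. By \eqref{shareid}, $C_A-A_*\ge\E[\sigma]/m$. To bound $A_k$ from below, we may assume that $\E[\sigma]/m\le2J\eps/w$. Since $\sigma$ grows quadratically in $X$ and $W(Y)$ is bounded, this implies $\E[X^2]=O(1)$ and $\E[\sigma]=O(\eps)$.

We have $\Pr(Y>w)=O(\eps)$. When $Y\le w$, we have $\sigma\ge1$ unless $I=0$ and $X\in\{w,w+1\}$. Thus $\Pr(I=0,\,X\le w+1)=1-O(\eps)$, and the Cauchy--Schwarz inequality gives $m\le w+1+O(\sqrt\eps)$.

At least $J-k$ of the servers $1,\ldots,J$ are unused, and $\Pr(Y=y_i)=\Pr(I=0)\,\eps/e_i^2$. By \eqref{miss},
\begin{align*}
A_k-A_*\ge(1-o(1))\,(J-k)\eps/w.
\end{align*}
In particular, $A_1\ge A_k>A_*$. Together with \eqref{shareupper}, this gives $(A_1-A_k)/(A_1-A_*)\le k/J+o(1)$. Choosing $J>\max\{k,k/\eta\}$, then $R$ large, and then $\eps$ small completes the proof. \hfill$\square$

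\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, pp.~1183--1210, 2021.
\bibitem{suncyr} Y.~Sun and B.~Cyr, ``Sampling for data freshness optimization: Non-linear age functions,'' \emph{J. Commun. Netw.}, vol.~21, no.~3, pp.~204--219, 2019.
\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp.~7492--7508, 2017.
\bibitem{akar} N.~Akar, I.~Cosandal, and S.~Ulukus, ``Age of information with age-dependent server selection,'' arXiv:2512.18457, 2025.
\bibitem{li} A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.
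\bibitem{pan} J.~Pan, A.~M. Bedewy, Y.~Sun, and N.~B. Shroff, ``Age-optimal scheduling over hybrid channels,'' \emph{IEEE Trans. Mobile Comput.}, vol.~22, no.~12, pp.~7027--7043, 2023.
\bibitem{lee} W.~J. Lee and C.-C. Wang, ``AoI-optimal scheduling for arbitrary $K$-channel update-through-queue systems,'' in \emph{Proc. IEEE ISIT}, 2024, pp.~957--962.
\bibitem{atasayar} A.~U. Atasayar, A.~Li, \c{C}.~Ar\i, and E.~Uysal, ``Fresh data delivery: Joint sampling and routing for minimizing the age of information,'' in \emph{Proc. ACM MobiHoc}, 2025, pp.~291--300.
\bibitem{erlang} N.~Akar and S.~Ulukus, ``Distribution of age of information in the Erlang loss system,'' arXiv:2609.39667, 2026.
\bibitem{wilson} R.~Wilson, ``Efficient and competitive rationing,'' \emph{Econometrica}, vol.~57, no.~1, pp.~1--40, 1989.
\bibitem{bergemann} D.~Bergemann, J.~Shen, Y.~Xu, and E.~Yeh, ``Nonlinear pricing with finite information,'' Cowles Foundation Discussion Paper No.~1981, 2015.
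\bibitem{babaioff} M.~Babaioff, Y.~A. Gonczarowski, and N.~Nisan, ``The menu-size complexity of revenue approximation,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{altman} E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}
\end{document}
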